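# On the Convergence of Learning in Symmetric Rank-Based Auctions with Private Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient operator of the first-price auction is not monotone and violates the Minty condition. We show that the symmetric equilibrium problem is nevertheless monotone in the sense of $L^1$ once it is posed in the space of beliefs. This holds even if each bidder's entire utility function is private. We assume i.i.d. types whose utility depends on the own bid and its rank, is bounded and equicontinuous, and favors better ranks. This covers first-price, all-pay, generalized first-price and unit-demand pay-as-bid auctions with private risk attitudes.

As a consequence, a temporal-difference rule, run with common parameters on publicly observed bids, converges in the last iterate to an $\varepsilon$-Bayes–Nash equilibrium from arbitrary initial beliefs. For Lipschitz utilities it needs polynomially many rounds, regardless of the dimension of the types. We also prove that the first-price auction with private risk attitudes has a unique symmetric equilibrium, given a binding reserve price, smooth and uniformly log-concave utilities, and conditional value densities bounded above and below on intervals. Symmetry is essential: for two independent risk-averse bidders with nearly identical priors, computing an equilibrium of the first-price auction to inverse-polynomial accuracy is PPAD-hard. Throughout, bidders do not submit bids that can never be profitable.

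## 1 Introduction

Most of what is known about Bayes–Nash equilibrium (BNE) in sealed-bid auctions concerns bidders who differ in one number. If the private information is a valuation, higher types bid more, and the symmetric equilibrium solves an ordinary differential equation.

Actual bidders also differ in their attitude to risk and in their cost of financing a payment. Models with private risk attitudes have long been used to interpret auction experiments (Cox et al. 1988). In such models the order in which types bid is itself determined in equilibrium. The usual approach to uniqueness and computation, which starts from this order, is then unavailable.

### 1.1 Equilibrium learning

Learning algorithms approximate equilibria well in many auction games (Bichler et al. 2021, 2023a). Bichler et al. (2023b) looked for an explanation in the theory of variational inequalities in function space. They showed that the first-price auction is not even quasi-monotone and that its equilibrium violates the Minty condition. Their positive result is conditional: the BNE is the only interior stationary point, so an algorithm that converges to such a point has found it. They name non-quasilinear utility as one of the cases in which equilibria are typically unknown, and they ask what sets auctions apart from general games.

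### 1.2 Learning with private utility functions

We answer this question for auctions in which a bidder's outcome depends on the own bid and its rank. Regard each bid $b$ as a good, and regard the probability $S(b)$ that a given rival bids more as its price. A bidder picks at most one bid. The goods are therefore gross substitutes, whatever the bidder's utility function is.

In a symmetric equilibrium, the demand for bids equals the measure $-\mathrm dS$. Both substitution and differentiation satisfy a monotonicity inequality in $L^1$, so the equilibrium equation does too. No ordering of the types is involved.

### 1.3 Contributions

We assume independent types and utilities that are bounded, equicontinuous and favor better ranks. Bids that can never be profitable are not submitted. The first three results assume a common prior.

1. **Monotonicity.** The symmetric equilibrium operator is $L^1$-monotone in the space of beliefs (Theorem 4.1).

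2. **Convergence.** Let all bidders play logit responses to temporal-difference estimates of $S$, with common parameters and public bids. From any initial beliefs, their strategies converge to an $\varepsilon$-BNE of the auction with continuous bids. They need not know the prior. For Lipschitz utilities, the number of rounds is polynomial in the number of bidders, the Lipschitz constant and $1/\varepsilon$ (Theorem 4.2).

3. **Uniqueness.** If each bidder is present with probability $\lambda$, there is at most one symmetric equilibrium bid distribution for all but countably many $\lambda$ (Theorem 4.5). In the first-price auction with private risk attitudes there are no exceptions, given a binding reserve price, smooth and uniformly log-concave utilities, and value densities bounded above and below on intervals (Theorem 5.1). In that model the learned strategies approach the exact equilibrium as $\varepsilon\to0$.

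4. **Hardness without symmetry.** For two risk-averse bidders with different priors, computing an $\varepsilon$-BNE of the single-object first-price auction is PPAD-hard for inverse-polynomial $\varepsilon$. The priors can be arbitrarily close (Theorem 5.2).

Our learning rule is not plain gradient ascent, and we make no claim about the latter.

## 2 Related Literature

The closest *convergence* result is due to Bichler et al. (2026). They use a comparison principle to prove global convergence of symmetric gradient play in a class of games that includes risk-neutral first-price and pay-as-bid auctions. Their types are scalar, all players share one increasing strategy, and the strictly concave and all-pay specifications they examine lie outside the class. They do cover some affiliated and interdependent models, which we do not. Ahunbay and Bichler (2024) and Bürgermeister et al. (2026) study time averages through relaxations of BNE, also for scalar valuations. Ordinary logit learning is not sufficient for our purposes: Lahkar (2011) shows that it is unstable in a price-dispersion game, a procurement counterpart of the first-price auction with random participation.

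On *existence and uniqueness*, Maskin and Riley (2003) and Chawla and Hartline (2013) prove uniqueness for scalar types. Jackson and Swinkels (2005) prove existence for a wide range of private-value auctions, and our limit argument follows their idea that ties cannot persist. Che and Gale (2006) compare revenues for arbitrary types. Van Boening et al. (1998) compute equilibria with private risk attitudes numerically. We know of no earlier uniqueness or convergence theorem for general private utility functions.

Earlier *hardness* results for the first-price auction use discrete bids together with subjective priors (Filos-Ratsikas et al. 2021), non-standard tie-breaking (Chen and Peng 2023) or correlation (Chen et al. 2026). Filos-Ratsikas et al. (2026) treat the complexity of the symmetric auction with scalar valuations. Our reduction has two bidders, independent types, continuous bids and uniform tie-breaking. It relies on risk aversion and says nothing about the risk-neutral problem.

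Our *methods* have classical sources. Testing an equation with the sign of a difference goes back to Kruzhkov (1970). Crandall and Tartar (1980) relate order preservation to $L^1$-nonexpansiveness. Substitution underlies the results of Rheinboldt (1970) and Berry et al. (2013), and Anderson et al. (2002) compare logit equilibria in rank-based games of complete information. The belief update is the temporal-difference idea of Sutton (1988), and we average its noise as in Tsitsiklis (1994).

## 3 Preliminaries

### 3.1 Abstract setting

Each of $n\ge2$ bidders submits a bid $b\in[0,1]$ or abstains. The bid $0$ plays the role of the reserve price. Bids are sorted, with ties broken uniformly. A bidder's *rank* $k\in\{0,\dots,n-1\}$ is the number of rivals placed higher.

A type $\theta$ specifies a utility function $u_\theta(b,k)$, and abstaining yields $0$. Types are private and independent. Call a bid $b$ *serious* for $\theta$ if $u_\theta(b,0)>0$ and $u_\theta(b,\cdot)$ is nonincreasing and nonconstant. We always assume the following.

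- **(A1)** We have $|u_\theta|\le1$ and $u_\theta(1,\cdot)\le0$. The functions $u_\theta(\cdot,k)$ have a common modulus of continuity $\omega$.
- **(A2)** Every bid $b$ is either serious for $\theta$ or satisfies $u_\theta(b,\cdot)\le0$.

We identify a type with its utility function. By the Arzelà–Ascoli theorem, the functions satisfying (A1) form a compact metric space. A prior is any Borel probability measure on this space that is concentrated on types satisfying (A2).

For examples, let $g$ be a private nondecreasing function such that $g(z)$ has the sign of $z$. Assumption (A2) holds for:

- first-price and pay-as-bid auctions of $m<n$ units, with $u=g(v-b)\mathbf 1\{k<m\}$;
- generalized first-price auctions, with $u=g(\alpha_k(v-b))$ and $\alpha_0\ge\dots\ge\alpha_{n-1}=0$;
- all-pay auctions, with $u=g(v_k-b)$ and $v_0\ge\dots\ge v_{n-1}=0$.

In each case the payment $b$ may be replaced by a private financing cost $c(b)$.

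A *strategy* assigns to each type a distribution over its serious bids and abstention. The excluded bids are never better than abstaining. In the first-price auction, this convention means bidding below one's value. Deviations are unrestricted. The *regret* $\operatorname{Reg}(\boldsymbol\sigma)$ of a profile is the largest gain in ex-ante utility that one bidder can obtain by deviating.

**Problem 1 ($\varepsilon$-BNE).** Find a strategy profile $\boldsymbol\sigma$ with $\operatorname{Reg}(\boldsymbol\sigma)\le\varepsilon$. A BNE is a $0$-BNE.

### 3.2 Symmetric auctions and beliefs

Except in Section 5.2, all bidders have the same prior $F$. If each rival independently ranks higher with probability $s$, the bid $b$ yields

$$\pi_\theta(b,s)=\sum_{k=0}^{n-1}\binom{n-1}{k}s^k(1-s)^{n-1-k}u_\theta(b,k).$$

This function is $2(n-1)$-Lipschitz in $s$. It is strictly decreasing on $[0,1]$ if $b$ is serious, and nonpositive otherwise. We extend it to $s\in\mathbb R$ by projecting $s$ onto $[0,1]$.

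A common strategy induces a bid distribution $\nu$ on $[0,1]$ of mass at most one. Its *tail* is $S(b)=\nu((b,1])$. Breaking ties by independent uniform priorities shows that the bid $b$ earns

$$\int_0^1\pi_\theta\big(b,\,S(b)+z\,\nu(\{b\})\big)\,\mathrm dz. \tag{1}$$

**Lemma 3.1.** *In a symmetric BNE, $\nu$ has no atoms.*

*Proof.* An atom $b$ is serious and optimal for a set of types of positive probability, and $b<1$ by (A1). For these types, (1) is strictly less than $\pi_\theta(b,S(b))$. The payoffs of bids $b'\downarrow b$ converge to the latter value, which contradicts optimality. ∎

A *belief* is a continuous nonincreasing function $S:[0,1]\to[0,1]$ with $S(1)=0$. Let $\mathcal D(S)$ be the set of bid distributions of strategies in which almost every type maximizes $\pi_\theta(b,S(b))$, with abstention allowed. Define the set of signed measures

$$\mathcal A(S)=\{-\mathrm dS-D:\ D\in\mathcal D(S)\}.$$

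By Lemma 3.1, the tails of symmetric BNE are exactly the solutions of the following problem.

**Problem 2 (Symmetric BNE in beliefs).** Find a belief $S$ with $0\in\mathcal A(S)$.

## 4 Symmetric rank-based auctions

### 4.1 Monotonicity

The usual monotonicity condition pairs a difference of operator values with the difference of the arguments. Its $L^1$ version, also called accretivity, uses the sign of that difference.

**Theorem 4.1.** *For all beliefs $S,\tilde S$ and all $\alpha\in\mathcal A(S)$ and $\tilde\alpha\in\mathcal A(\tilde S)$,*

$$\int\operatorname{sgn}(S-\tilde S)\,\mathrm d(\alpha-\tilde\alpha)\ \ge\ |S(0)-\tilde S(0)|.$$

*Proof.* Write $\alpha=\mu-D$ and $\tilde\alpha=\tilde\mu-\tilde D$, where $\mu=-\mathrm dS$ and $\tilde\mu=-\mathrm d\tilde S$. Let $O=\{S>\tilde S\}$. We claim that

$$\mu(O)-\tilde\mu(O)=(S(0)-\tilde S(0))^+,\qquad D(O)\le\tilde D(O). \tag{2}$$

The set $O$ is a countable union of disjoint relatively open intervals. We have $S=\tilde S$ at all their endpoints, except at $0$ if $0\in O$. This gives the identity.

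For the inequality, consider a type with a serious best response to $S$ in $O$. Replacing $S$ by $\tilde S$ strictly raises the payoff of this bid. It does not raise the payoff of abstention or of any serious bid outside $O$. Hence all best responses of this type to $\tilde S$ lie in $O$, which proves (2).

Thus $(\alpha-\tilde\alpha)(O)\ge(S(0)-\tilde S(0))^+$. Exchange the two beliefs and add the inequalities. ∎

### 4.2 Convergence of learning

Theorem 4.1 suggests moving the belief in the direction $-\mathcal A(S)$. On a grid, this is a temporal-difference update.

Let $b_j=j/K$. For $s=(s_0,\dots,s_{K-1})\in\mathbb R^K$, the entry $s_j$ estimates the probability that a given rival bids at least $b_j$. We set $s_K=0$. Given a temperature $\tau\in(0,1]$, the *logit response* $p_\theta(\cdot\mid s)$ is the probability distribution with relative weight $1$ on abstention and $\exp(\pi_\theta(b_j,s_j)/\tau)$ on each serious grid bid $b_j$. Put $\Lambda=n/\tau$.

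> **Algorithm 1 (Temporal-difference bidding).** The bidders share $K$, $\tau$, a discount $\delta\in(0,1)$ and deterministic step sizes $\gamma_t\in(0,1/\Lambda]$. Bidder $i$ starts from any $s^{i,0}\in[0,1]^K$. In round $t=0,1,\dots$, bidder $i$
>
> 1. draws a fresh type $\theta$ and acts according to $p_\theta(\cdot\mid s^{i,t})$;
> 2. observes, for each $j$, the fraction $\hat D^t_j$ of the $n$ bidders who bid $b_j$;
> 3. sets $s^{i,t+1}_j=(1-\gamma_t)s^{i,t}_j+\gamma_t\big(\hat D^t_j+(1-\delta)s^{i,t}_{j+1}\big)$ for $0\le j<K$.

Smooth fictitious play would use the observed fraction of bids above $b_j$ in place of $(1-\delta)s_{j+1}^{i,t}$. Let $\boldsymbol\sigma^t$ be the strategy profile in round $t$. The notation $\tilde O$ hides logarithmic factors.

**Theorem 4.2.** *Let $0<\varepsilon\le1$. Choose $K$ with $\omega(1/K)\le\varepsilon/6$, and set*

$$\tau=\frac{\varepsilon}{6\log(K+1)},\qquad \delta=\frac{\varepsilon}{12nK}.$$

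*There is a vector $s^*$ whose logit response is a symmetric $\varepsilon/2$-BNE of the auction with continuous bids. For all initial beliefs, the following hold.*

*(a) If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $s^{i,t}\to s^*$ almost surely for every $i$.*

*(b) For a constant step size depending only on $n,K,\varepsilon$, we have $\mathbb E\operatorname{Reg}(\boldsymbol\sigma^t)\le\varepsilon$ for all $t\ge t_0$, where $t_0=\tilde O(n^8K^4\varepsilon^{-8})$.*

*(c) If $\hat D^t$ is replaced by its conditional expectation and $\gamma_t=1/\Lambda$, then $\operatorname{Reg}(\boldsymbol\sigma^t)\le\varepsilon$ for all $t\ge t_0$, where $t_0=\tilde O(n^2K\varepsilon^{-2})$.*

For $L$-Lipschitz utilities one can take $K=\lceil6L/\varepsilon\rceil$. The bounds do not otherwise depend on the types or the prior.

For the proof, define

$$D_j(s)=\int p_\theta(b_j\mid s)\,\mathrm dF(\theta),\qquad (Qs)_j=(1-\delta)s_{j+1},\qquad T(s)=s-\frac{s-Qs-D(s)}{\Lambda}.$$

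**Lemma 4.3.** *For all $s,s'\in\mathbb R^K$ and all $\theta$,*

$$\|T(s)-T(s')\|_1\le(1-\delta/\Lambda)\|s-s'\|_1,\qquad \|p_\theta(\cdot\mid s)-p_\theta(\cdot\mid s')\|_1\le\Lambda\|s-s'\|_1.$$

*Proof.* Raise one coordinate $s_j$ by $a>0$. The probability of $b_j$ does not increase, and it falls by at most $(n-1)a/(2\tau)$. The lost mass goes to the other actions, none of which loses probability. Changing one coordinate at a time gives the second inequality.

Since $\Lambda-1\ge(n-1)/(2\tau)$, the same change raises every component of $(\Lambda-1)s+D(s)$ weakly. The sum of these increments is at most $(\Lambda-1)a$, because the probability of abstention does not fall. So this map is $(\Lambda-1)$-Lipschitz in $\ell^1$. The first inequality follows from $\Lambda T(s)=(\Lambda-1)s+D(s)+Qs$ and $\|Q\|_1\le1-\delta$. ∎

Hence $T$ has a unique fixed point $s^*$.

**Lemma 4.4.** *We have $s^*\in[0,1]^K$. If all bidders play the logit response to $s^*$, no type gains more than*

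$$\omega(1/K)+\tau\log(K+1)+2nK\delta$$

*by deviating.*

*Proof.* The fixed-point equation gives $s_j^*=\sum_{l\ge j}(1-\delta)^{l-j}D_l(s^*)$. The true probability of a bid of at least $b_j$ is $\bar s_j=\sum_{l\ge j}D_l(s^*)$. Therefore $s_j^*\in[0,1]$ and $0\le\bar s_j-s_j^*\le K\delta$.

Fix $\theta$ and let $M=\max\{0,\max_{j\le K}\pi_\theta(b_j,s_j^*)\}$. This value is attained by abstention or by a serious grid bid. Evaluated at $s^*$, the logit response earns at least $M-\tau\log(K+1)$. By (1), the true payoff of a serious grid bid is at least

$$\pi_\theta(b_j,\bar s_j)\ge\pi_\theta(b_j,s^*_j)-2nK\delta.$$

A serious deviation $b\in[b_j,b_{j+1})$ earns at most

$$\pi_\theta(b,\bar s_{j+1})\le\pi_\theta(b,s^*_{j+1})\le\pi_\theta(b_{j+1},s^*_{j+1})+\omega(1/K)\le M+\omega(1/K).$$

Every other deviation earns at most $0\le M$. ∎

*Proof of Theorem 4.2.* Each of the three terms in Lemma 4.4 is at most $\varepsilon/6$. Since $|u_\theta|\le1$, Lemma 4.3 gives

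$$\operatorname{Reg}(\boldsymbol\sigma^t)\le\varepsilon/2+2n\Lambda\max_i\|s^{i,t}-s^*\|_1. \tag{3}$$

Let $\Pi_t=\prod_{r<t}(1-\gamma_r\delta)$ and $s^t=s^{1,t}$. All bidders see the same $\hat D^t$, so $\|s^{i,t}-s^t\|_1\le K\Pi_t$. Thus

$$\hat D^t=D(s^t)+\xi^t+\zeta^t,\qquad\|\zeta^t\|_1\le\Lambda K\Pi_t,$$

where, given the past, $\xi^t$ has mean zero and $\|\xi^t\|_2^2$ has mean at most one. The update becomes

$$s^{t+1}=(1-\gamma_t\Lambda)s^t+\gamma_t\Lambda T(s^t)+\gamma_t(\xi^t+\zeta^t).$$

Define $e^0=0$ and $e^{t+1}=(1-\gamma_t\Lambda)e^t+\gamma_t\xi^t$. For $r_t=\|s^t-e^t-s^*\|_1$, Lemma 4.3 yields

$$r_{t+1}\le(1-\gamma_t\delta)r_t+\gamma_t\Lambda\big(\|e^t\|_1+K\Pi_t\big). \tag{4}$$

Moreover,

$$\mathbb E\big[\|e^{t+1}\|_2^2\mid\text{past}\big]\le(1-\gamma_t\Lambda)\|e^t\|_2^2+\gamma_t^2. \tag{5}$$

In case (a), the supermartingale convergence theorem applied to (5) shows that, almost surely, $\|e^t\|_2^2$ converges and $\sum_t\gamma_t\|e^t\|_2^2<\infty$. Hence $e^t\to0$. Since $\Pi_t\to0$ as well, (4) gives $r_t\to0$.

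For a constant step size $\gamma$, induction in (5) gives $\mathbb E\|e^t\|_2^2\le\gamma/\Lambda$, so $\mathbb E\|e^t\|_1\le\sqrt{K\gamma/\Lambda}$. Iterating (4) from $r_0\le K$, we obtain

$$
\begin{aligned}
\mathbb E\max_i\|s^{i,t}-s^*\|_1
&\le2K(1+\gamma\Lambda t)\exp(-\gamma\delta t)+\Big(1+\frac\Lambda\delta\Big)\sqrt{\frac{K\gamma}{\Lambda}}\\
&\le\frac{4K\Lambda}{\delta}\exp(-\gamma\delta t/2)+\frac{2\sqrt{K\Lambda\gamma}}{\delta}.
\end{aligned}
$$

By (3), statement (b) holds with

$$\gamma=\frac1{K\Lambda}\Big(\frac{\varepsilon\delta}{16n\Lambda}\Big)^2,\qquad t_0=\frac2{\gamma\delta}\log\frac{32nK\Lambda^2}{\varepsilon\delta}.$$

In case (c) we have $e^t=0$, so the square-root term is absent. The same formula for $t_0$ applies with $\gamma=1/\Lambda$. ∎

### 4.3 Existence and generic uniqueness

Let $F_\lambda$ be the prior under which a bidder is present with probability $\lambda\in(0,1]$ and then has a type drawn from $F$. An absent bidder has $u\equiv-1$ and abstains.

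**Theorem 4.5.** *If $\lambda<\tilde\lambda$, and $S,\tilde S$ are symmetric equilibrium tails for $F_\lambda,F_{\tilde\lambda}$, then $S\le\tilde S$. For all but countably many $\lambda$, there is at most one symmetric equilibrium tail.*

*Proof.* We have $\mu=\lambda D$ and $\tilde\mu=\tilde\lambda\tilde D$, where $D,\tilde D$ are best-response distributions under $F$. By (2),

$$\lambda D(O)=\mu(O)\ge\tilde\mu(O)=\tilde\lambda\tilde D(O)\ge\tilde\lambda D(O).$$

Hence $\mu(O)=0$. If $b\in O$ and $b'$ is the right endpoint of its component, then $S(b)=S(b')=\tilde S(b')\le\tilde S(b)$, a contradiction. So $O$ is empty.

If $F_\lambda$ has two equilibrium tails, choose rationals $b$ and $z$ such that $z$ lies strictly between their values at $b$. By the first claim, the same pair cannot serve two different values of $\lambda$. ∎

To pass from approximate to exact equilibria, we use one more assumption.

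- **(A3)** With probability $q>0$, a type has no serious bid. Almost every type that has a bid with $u_\theta(b,\cdot)\equiv0$ also has a serious bid $b'$ with $u_\theta(b',\cdot)\ge0$.

In the first-price auction, (A3) holds if $\Pr(v<0)>0$ and $\Pr(v=0)=0$.

**Proposition 4.6.** *Under (A3), a symmetric BNE exists. Every sequence of symmetric $\varepsilon_l$-BNE with $\varepsilon_l\to0$ has a subsequence along which the joint laws of type and action converge weakly to that of a symmetric BNE, and the tails converge uniformly.*

*Proof.* Such sequences exist by Theorem 4.2. In the $l$-th profile, let $\theta_l$ and $b_l$ be a bidder's type and action. If the bidder bids, set $R_l=S_l(b_l)+z\nu_l(\{b_l\})$ with $z$ independent and uniform. Otherwise set $R_l=1$, and read $\pi$ as $0$. Restricted to the event of bidding, the law of $R_l$ is Lebesgue measure on $[0,\nu_l([0,1])]$.

By compactness and Skorokhod's representation, we may assume along a subsequence that $(\theta_l,b_l,R_l)\to(\theta,b,R)$ almost surely. Let $\nu$ and $S$ be the bid distribution and tail of the limit. On the event of bidding, $R$ has no atoms. It also satisfies $R\ge S(b)$, because $R\ge S(b')$ for every continuity point $b'>b$.

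Put $V(\theta)=\max\{0,\sup_{b'}\pi_\theta(b',S(b'))\}$. By right-continuity and (A1), it suffices to take the supremum over bids that are not atoms of $\nu$. The payoffs of these bids converge. Fatou's lemma and $\varepsilon_l\to0$ therefore give $\mathbb E\pi_\theta(b,R)\ge\mathbb EV(\theta)$. By (A2), $\pi_\theta(b,R)\le V(\theta)$, so equality holds almost surely.

Suppose $b$ is a bid that is not serious. Since $0<R<1$ almost surely, equality forces $u_\theta(b,\cdot)\equiv0$ and $V(\theta)=0$. But (A3) then gives $V(\theta)\ge q^{n-1}u_\theta(b',0)>0$. So almost all bids are serious, and equality forces $R=S(b)$.

As $R$ has no atoms, neither has $\nu$. The limit is therefore a BNE. The tails are monotone and their limit is continuous, so they converge uniformly. ∎

Thus, if (A3) holds and the equilibrium tail is unique, the tails learned by Algorithm 1 converge uniformly to it as $\varepsilon\to0$.

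## 5 First-price sealed-bid auction

A type now consists of a value $v$ and a risk characteristic $\rho$. Winning with the bid $b$ yields $g_\rho(v-b)$, and losing yields $0$. The function $g_\rho$ is continuous and has the sign of its argument. The characteristic $\rho$ may be infinite-dimensional and correlated with $v$.

### 5.1 Uniqueness of the symmetric BNE

**Theorem 5.1.** *Let the types be i.i.d. and satisfy (A1). Suppose there are positive constants $\kappa,\underline f,\bar f$ such that:*

1. *each $\log g_\rho$ is $C^2$ on $(0,1]$, with second derivative at most $-\kappa$;*
2. *given $\rho$, the value lies in a compact interval $I_\rho\subseteq[-1,1]$ and has a density between $\underline f$ and $\bar f$ there;*
3. *the reserve price binds, that is, $q=\Pr(v\le0)>0$.*

*Then there is exactly one symmetric BNE, up to null sets. It is pure and nondecreasing in $v$.*

Condition 1 holds, for example, for $g_\rho(z)=z^\rho$ with $\rho$ in a compact subset of $(0,\infty)$. The proof strengthens Theorem 4.1 to a strong maximum principle.

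*Proof.* Existence follows from Proposition 4.6. Let $S,\tilde S$ be two equilibrium tails, with bid distributions $\nu,\tilde\nu$. Put

$$H=1-S,\qquad\tilde H=1-\tilde S,\qquad\varphi=\log H-\log\tilde H.$$

Every type with $v>0$ can earn a positive payoff, and all other types abstain. So $H(0)=\tilde H(0)=q$, and $\varphi$ is continuous with $\varphi(0)=\varphi(1)=0$. All events below refer to types with $v>0$.

Write $\ell=(\log g_\rho)/(n-1)$ and suppress $\rho$ in the notation. Let

$$V(v)=\max_{0\le b<v}\big[\ell(v-b)+\log H(b)\big],$$

and let $\beta(v)$ be the largest maximizer. Since $\ell$ is strictly concave, every selection of maximizers is nondecreasing in $v$. The maximizer is thus unique for all but countably many $v$. The equilibrium is therefore the pure strategy $\beta$, and it suffices to prove $\varphi=0$.

Define $\tilde V$ and $\tilde\beta$ in the same way, and let $\Delta=V-\tilde V$. Optimality gives

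$$\varphi(\tilde\beta)\le\Delta\le\varphi(\beta). \tag{6}$$

*Step 1: few types cross a level of $\varphi$ near zero.* Let $c\ge0$. At both endpoints of each component of $\{\varphi>c\}$ we have $H=e^c\tilde H$. Hence $\nu(\varphi>c)=e^c\tilde\nu(\varphi>c)$, and (6) gives

$$\Pr\big(\varphi(\tilde\beta)\le c<\varphi(\beta)\big)=(1-e^{-c})\,\nu(\varphi>c)\le c. \tag{7}$$

Let $J_\rho(c)=\Pr(\varphi(\tilde\beta)<c<\varphi(\beta)\mid\rho)$. By (7) and Fatou's lemma, almost every $\rho$ satisfies

$$\liminf_{a\downarrow0}\ a^{-2}\int_0^aJ_\rho(c)\,\mathrm dc<\infty.$$

By the Cauchy–Schwarz inequality, $\int_0^a\mathrm dc/J_\rho(c)$ then does not tend to zero as $a\downarrow0$. So it is infinite. Exchanging the equilibria handles negative levels. For almost every $\rho$, we conclude that

$$\int_0^a\frac{\mathrm dc}{J_\rho(c)}=\int_{-a}^0\frac{\mathrm dc}{J_\rho(c)}=\infty\qquad\text{for all }a>0. \tag{8}$$

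*Step 2: if (8) holds, then on $I_\rho\cap(0,1]$ the function $\Delta$ vanishes everywhere or nowhere.* We have $V(v)\ge\ell(v)+\log q$ and $\ell(0+)=-\infty$. The margin $v-\beta(v)$ is therefore locally bounded away from zero, and so is $v-\tilde\beta(v)$.

Each point of $I_\rho\cap(0,1]$ thus has a compact interval $I$ as a relative neighborhood such that $v'-\beta(v)$ and $v'-\tilde\beta(v)$ are bounded away from zero for $v,v'\in I$. Choose $C$ so that $v'\mapsto\ell(v'-b)+Cv'^2$ is convex on $I$ for all $b\in\beta(I)\cup\tilde\beta(I)$. Then $P=V+Cv^2$ and $\tilde P=\tilde V+Cv^2$ are convex and Lipschitz on $I$, with subgradients

$$p(v)=\ell'(v-\beta(v))+2Cv,\qquad\tilde p(v)=\ell'(v-\tilde\beta(v))+2Cv.$$

Let $P^*(y)=\max_{v\in I}(yv-P(v))$, define $\tilde P^*$ likewise, and put $\psi=\tilde P^*-P^*$. The function $\psi$ is Lipschitz on $\mathbb R$. A bidder with value $v'$ can bid $\beta(v)$ against $\tilde H$, so

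$$\tilde P(v')\ge P(v)+p(v)(v'-v)-\varphi(\beta(v)).$$

Maximizing over $v'$ gives $\psi(p(v))\le\varphi(\beta(v))$. Using $v$ as a candidate in the definition of $\tilde P^*$ gives $\psi(p(v))\ge\Delta(v)$. Together with the exchanged inequalities, this yields

$$\varphi(\tilde\beta(v))\le\psi(\tilde p(v))\le\Delta(v)\le\psi(p(v))\le\varphi(\beta(v)). \tag{9}$$

Let both conjugates be differentiable at $y$, with derivatives $x,\tilde x\in I$. Then $\psi'(y)=\tilde x-x$. If $x<v<\tilde x$, we have $\tilde p(v)<y<p(v)$. On the interval between $\tilde p(v)$ and $p(v)$, the inequalities $(P^*)'\le v\le(\tilde P^*)'$ hold almost everywhere, so $\psi$ is nondecreasing there. Since $\psi'(y)>0$, we get

$$\psi(\tilde p(v))<\psi(y)<\psi(p(v)).$$

If $\tilde x<v<x$, then $p(v)<y<\tilde p(v)$ and $\psi$ is nonincreasing in between, which gives the same conclusion. By (9), every value strictly between $x$ and $\tilde x$ is counted in $J_\rho(\psi(y))$. Hence

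$$\underline f\,|\psi'(y)|\le J_\rho(\psi(y))\qquad\text{for almost every }y.$$

If $\psi(y_0)=0$ and $\psi(y_1)=a>0$, a change of variables gives

$$\int_0^a\frac{\mathrm dc}{J_\rho(c)+\xi}\le\frac{|y_1-y_0|}{\underline f}\qquad\text{for every }\xi>0.$$

This contradicts (8), and negative values are excluded in the same way. So $\psi$ vanishes everywhere or nowhere.

By (9), a zero of $\Delta$ in $I$ produces a zero of $\psi$, and then $\Delta=0$ on $I$. The zero set of $\Delta$ is thus relatively open and closed, which proves the claim.

*Step 3: a contradiction.* Suppose $\varphi\ne0$. After exchanging the equilibria if necessary, $\varphi\ge c_0>0$ on an interval $[b_0,b_1]$ with $0<b_0<b_1$. For $0\le c<c_0$, let $O_c=\{b<b_0:\varphi(b)>c\}$. Summing over its components gives

$$\nu(O_c)-e^c\tilde\nu(O_c)=H(b_0)-e^c\tilde H(b_0).$$

For $B_c=O_0\setminus O_c$, it follows that

$$\nu(B_c)-\tilde\nu(B_c)=(e^c-1)\big(\tilde H(b_0)-\tilde\nu(O_c)\big)\ge qc.$$

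So the event $E_c=\{\beta\in B_c,\ \tilde\beta\notin B_c\}$ has probability at least $qc$. By (7) at level zero and by (6), almost every type in $E_c$ has $0<\varphi(\tilde\beta)\le c$. Such a type satisfies

$$0<\Delta\le c,\qquad\beta<b_0,\qquad\tilde\beta>b_1.$$

For fixed $\rho$, the values with $\beta<b_0$ and $\tilde\beta>b_1$ form an interval inside $I_\rho\cap[b_1,1]$. Almost everywhere on this interval,

$$\Delta'(v)=\ell'(v-\beta)-\ell'(v-\tilde\beta)\le-\frac{\kappa(b_1-b_0)}{n-1}.$$

Hence $\Pr(E_c\mid\rho)/c\le(n-1)\bar f/(\kappa(b_1-b_0))$.

By Step 2, for almost every $\rho$, the function $\Delta$ is either identically zero or bounded away from zero on the compact set $I_\rho\cap[b_1,1]$. In both cases, no value in this set satisfies $0<\Delta\le c$ once $c$ is small. Dominated convergence gives $\Pr(E_c)/c\to0$, which contradicts $\Pr(E_c)\ge qc$. ∎

### 5.2 Hardness without symmetry

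With different priors, the demand of one bidder determines the prices faced by the other. This coupling can simulate circuits.

**Theorem 5.2.** *Consider the first-price auction with two bidders and independent, finitely supported priors. Let every $g_\rho$ be nondecreasing, concave, $1$-Lipschitz and piecewise linear with at most three pieces. Given such an auction and $1/\varepsilon$ in unary, computing a finitely supported $\varepsilon$-BNE is PPAD-hard. This remains true if the total variation distance between the priors is below any fixed positive constant.*

A solution always exists. Take a Nash equilibrium of the finite game with serious bids on a grid of mesh $\varepsilon$ in which ties lose, and round deviations up as in Lemma 4.4.

*Proof.* We use the PPAD-complete problem Pure-Circuit (Deligkas et al. 2022). Each node is the output of exactly one gate and must be assigned a value in $\{0,1,\bot\}$.

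- A NOR gate outputs $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

*Step 1: threshold gates.* Consider $N$ gates. Gate $j$ has inputs $j_1,j_2$, possibly equal, and a threshold $\vartheta_j\in\{\frac12,1,\frac32\}$. We seek $z\in[0,1]^N$ with

$$z_{j_1}+z_{j_2}\le\vartheta_j-0.1\ \Rightarrow\ z_j\ge0.9,\qquad z_{j_1}+z_{j_2}\ge\vartheta_j+0.1\ \Rightarrow\ z_j\le0.1. \tag{10}$$

Read numbers up to $0.1$ as $0$, numbers from $0.9$ as $1$, and the rest as $\bot$. The threshold $\frac12$ implements NOR. For PURIFY, feed the input twice into a gate with threshold $1$. Feed the result twice into each of two gates with thresholds $\frac12$ and $\frac32$. Their common input sum cannot be within $0.1$ of both thresholds, so one output is pure. Pure inputs are negated twice and hence copied. Solving (10) is therefore PPAD-hard.

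*Step 2: the auction.* Let $\eta$ be a sufficiently small constant such that $1/\eta$ is an even integer. All constants in $O(\cdot)$ are independent of $\eta$ and $N$. Set

$$h=\eta/N,\qquad d=h^{10},\qquad w(b)=2-b-2b^2,\qquad G=1/w\quad\text{on }[0,\tfrac12].$$

Then $G$ increases from $\frac12$ to $1$, with $\frac14\le G'\le3$. We specify each type by its utility from winning with the bid $b$.

A *background type* has a target $X$, the value $X+d$, and the utility $\min\{1,(X+d-b)/d\}$. Among background types, $X=-d$ has probability $\frac12$, and this type abstains. Each $x\in\{d,2d,\dots,\frac12\}$ has probability $G(x)-G(x-d)$.

The remaining types are *chords*. A chord $c$ has endpoints $l_c<r_c$, a weight $m_c$ and an offset $k_c$. Gate $j\in\{0,\dots,N-1\}$ has fifteen positions, where position $p$ is the bid $(16j+p)h$. Odd positions belong to bidder 1 and even positions to bidder 2. Each gate has the following chords.

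| Chord | Bidder | Endpoints | $m_c$ | $k_c$ |
|---|---|---|---|---|
| wire $y_1$ | 2 | position 4 of gate $j_1$, and 8 | $h^2$ | $0$ |
| wire $y_2$ | 2 | position 4 of gate $j_2$, and 14 | $h^2$ | $0$ |
| input $f_1$ | 1 | 7, 13 | $1$ | $\chi_1h^2$ |
| input $f_2$ | 1 | 9, 15 | $1$ | $\chi_2h^2$ |
| sensor $s$ | 2 | 10, 12 | $1$ | $2h\vartheta_j$ |
| inverter $e$ | 1 | 1, 11 | $h^2$ | $-1$ |
| amplifier $a$ | 2 | 2, 6 | $1$ | $2h^3$ |
| output $o$ | 1 | 3, 5 | $1$ | $h$ |

Here $\chi_i=1$ if position 4 of gate $j_i$ is the left endpoint of $y_i$, and $\chi_i=-1$ otherwise.

A bidder is of each own chord type $c$ with probability $h^6m_c$, and of a background type otherwise. The chords of one bidder have total probability at most $4Nh^6\le h^5$. So the priors are within distance $h^5$ of each other.

For an endpoint $b$, let $R(b)$ be the total weight of the opposing bidder's chords that lie entirely below $b$. For $c=(l,r)$, put

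$$t_c=h^6\big(k_c+w(l)R(l)-w(r)R(r)\big)=O(h^5).$$

The utility $U_c(b)$ equals $w(l)$ for $b\le l$. It is affine on $[l,r]$, with $U_c(r)=(1+t_c)w(r)$. It is affine beyond $r$, with its zero at the value $r+d$. For small $\eta$, it is a concave nondecreasing function of the profit $r+d-b$.

We analyze an $h^{20}$-BNE for these utilities. Multiplying them by $d/3$ makes them $1$-Lipschitz and gives an instance of polynomial size with $\varepsilon=h^{30}/3$.

*Step 3: background types bid near their targets.* Let $B_i$ be the bid of bidder $i$, with $B_i=-\infty$ for abstention. Events that mention $X_i$ include that bidder $i$ is of a background type. Consider the deviation in which background types with a positive target raise every lower action to the target. It loses nothing, and it gains $1$ whenever it turns a loss into a win.

Fix $b\in[0,\frac12]$ and let $\mu=\Pr(B_1<b\le X_1)$. Suppose $\mu\ge100d$. The bounds on $G'$ give

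$$\Pr\big(B_1<b,\ X_1\ge b+\tfrac{\mu}{10}\big)\ge\frac\mu2,\qquad\Pr\big(b\le X_2\le b+\tfrac{\mu}{10}-d\big)\ge\frac{\mu}{100}.$$

For the second bound, note that the first implies $b+\mu/10\le\frac12$.

If both events occur, then $X_2>B_1$ and $X_1\ge X_2+d>B_2$. Whoever loses would have won by deviating. The two regrets thus sum to at least $\mu^2/200>2h^{20}$, a contradiction. So $\mu<100d$, and the same holds for bidder 2.

Together with $B_i<X_i+d$, this shows that the distribution function of background bids is $G+O(d)$. In particular, any bid $b<\frac12$ wins with probability $G(b)+O(h^5)$.

*Step 4: chords act as switches.* Fix $c=(l,r)$, and let $U^0$ be $U_c$ with $t_c=0$. On $[l,r]$ we have $w-U^0=2(b-l)(r-b)$, and $r-l\ge2h$. For $b\le l$ we have $U^0G\le1-(l-b)/2$. Hence

$$U^0(b)G(b)\le1-h\operatorname{dist}(b,\{l,r\})\qquad\text{on }[0,r], \tag{11}$$

with equality at $l$ and $r$.

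Call the open interval of radius $h/2$ around a position its *window*. Distinct positions have disjoint windows. By (11), a chord type loses at least $h^2/4$ by acting outside its two windows. Such actions therefore have total probability $O(h^{18})$.

Let $x_c$ be the probability that type $c$ bids in its left window. For an endpoint $b$, define

$$Z(b)=\sum_{c':\ l_{c'}<b<r_{c'}}m_{c'}x_{c'},$$

where the sum runs over the opposing bidder's chords. Let $M$ be the total probability of that bidder's chords. In the window of $b_0\in\{l,r\}$, the winning probability is $W(b)+O(d)$, where

$$W(b)=(1-M)G(b)+h^6\big(R(b_0)+Z(b_0)\big).$$

On the part of this window inside $[0,r]$, the function $U_cW-U^0G$ is $O(h^4)$-Lipschitz. By (11), $U_cW$ is maximal there at $b_0$. Bids in $(r,r+d)$ improve on $r$ by at most $O(d)$. So each endpoint is optimal in its window, up to $O(d)$.

By the choice of $t_c$, the payoff of $l$ minus the payoff of $r$ is $h^6\Gamma_c+O(h^{10})$, where

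$$\Gamma_c=w(l)Z(l)-w(r)Z(r)-k_c.$$

If $|\Gamma_c|\ge h^3$, every action outside the better window loses at least $h^9/2$. Type $c$ has probability at least $h^8$, so it takes such actions with conditional probability at most $2h^3\le\eta$. Thus

$$\Gamma_c\ge h^3\ \Rightarrow\ x_c\ge1-\eta,\qquad\Gamma_c\le-h^3\ \Rightarrow\ x_c\le\eta. \tag{12}$$

*Step 5: the gates.* At all positions, $w=2+O(\eta)$ and $w(l)-w(r)=(r-l)(1+O(\eta))$. All wires together have weight $2\eta h$. The only wire endpoint between the endpoints of $f_i$ belongs to $y_i$. Let $z_j$ be the number $x_o$ of gate $j$. Reading off the table, we find

$$
\begin{aligned}
\Gamma_{y_i}&=2\chi_i(z_{j_i}-x_{f_i})+O(\eta), &\qquad \Gamma_{f_i}&=\chi_ih^2\big(2x_{y_i}-1+O(\eta)\big),\\
\Gamma_s&=2h\big(x_{f_1}+x_{f_2}-\vartheta_j+O(\eta)\big), & \Gamma_e&=1-2x_s+O(\eta),\\
\Gamma_a&=2h^3\big(2x_e-1+O(\eta)\big), & \Gamma_o&=h\big(2x_a-1+O(\eta)\big).
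\end{aligned}
$$

Suppose $z_{j_i}-x_{f_i}\ge0.01$. Applying (12) to the wire gives $\chi_i(2x_{y_i}-1)\ge1-2\eta$. Applying it to the input chord then gives $x_{f_i}\ge1-\eta$, which is impossible. The opposite sign is excluded in the same way. Hence $|x_{f_i}-z_{j_i}|<0.01$.

If $z_{j_1}+z_{j_2}\ge\vartheta_j+0.1$, then (12) successively gives

$$x_s\ge1-\eta,\qquad x_e\le\eta,\qquad x_a\le\eta,\qquad x_o\le\eta.$$

If $z_{j_1}+z_{j_2}\le\vartheta_j-0.1$, it gives $x_s\le\eta$ and then $x_e,x_a,x_o\ge1-\eta$. So $z$ solves (10), and it can be read from the equilibrium in polynomial time. ∎

## 6 Conclusions

The failure of monotonicity in the space of bid functions does not extend to the space of beliefs. In symmetric rank-based auctions with independent private types, bids are substitutes and the equilibrium operator is $L^1$-monotone. This yields a convergent learning rule and uniqueness results without quasilinear utility or a one-dimensional type.

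The guarantee depends on the common prior. Unless every problem in PPAD has a randomized polynomial-time algorithm, no efficiently implementable learning rule has a polynomial bound like that of Theorem 4.2 for two slightly different risk-averse bidders.

Our uniqueness results concern symmetric equilibria only, and Theorem 5.1 needs a binding reserve price. We leave open whether these restrictions can be removed, and whether plain gradient ascent converges when utility functions are private.
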